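# On the Exact Conditioning Thresholds for Global Convergence of Majorization Minimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Zhang and Li proved that majorization minimization (MM) iterates converge on Kurdyka–Łojasiewicz (KL) objectives when the surrogates are uniformly well conditioned. We remove this uniformity and determine how much of it is needed. Let $S_k$ and $T_k$ be the accumulated reciprocals of the lower and upper curvatures of the surrogate errors, with $T_k\to\infty$. Convergence is guaranteed on all KL objectives if and only if $S_k=O(T_k)$, and on all subanalytic objectives if and only if $S_k=T_k^{1+o(1)}$. We also find the exact condition for each KL exponent $\theta\ge1/2$. If the lower curvature is fixed and the upper one grows like $k^a$, finite length holds for $a<2-2\theta$. Under a mild support condition, this threshold is exact for each individual subanalytic objective. Cluster points remain critical up to the larger sharp threshold $2/(1+2\theta)$. The convergence results extend to the concave-convex procedure.

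## 1 Introduction

A majorization minimization (MM) algorithm repeatedly minimizes an upper model that touches the objective at the current estimate (Lange et al., 2000). Proximal gradient and reweighted $\ell_1$ methods have this form, and both are standard solvers for regression with the LOG, SCAD and MCP penalties.

Kang, Zhang and Li (2015) showed that such iterates have finite length and converge to a critical point if the objective has the Kurdyka–Łojasiewicz (KL) property. Their argument needs the error of the loss surrogate to be $\gamma$-strongly convex with an $L$-Lipschitz gradient, with the same $\gamma$ and $L$ at every iteration.

Several natural choices of surrogate lack this uniformity. Quasi-Newton matrices need not stay bounded. A proximal term may be driven to zero. MM steps may be interleaved with heuristic steps that are only known to decrease the objective. We therefore let the constants $\gamma_k$ and $L_k$ vary, allow $L_k/\gamma_k$ to be unbounded or infinite, and ask exactly when convergence survives. Our contributions are as follows.

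- We prove finite length and convergence to a critical point under one summability condition linking $(\gamma_k,L_k)$ to the desingularizing function (Theorem 10). Constant sequences always satisfy it, so the theorem of Kang et al. is a special case.
- We give necessary and sufficient conditions on $(\gamma_k,L_k)$ for KL objectives, for subanalytic objectives, and for each exponent $\theta\ge 1/2$ (Theorem 12). The two sequences need not be monotone or regular.
- For $L_k=O(k^a)$ we find a second sharp threshold, which governs criticality of cluster points (Theorem 13). We also prove a converse for individual subanalytic objectives, showing that the KL exponent determines the tolerable growth of $L_k$ (Theorem 14).

### 1.1 Related Work and Organization

The usual KL argument combines sufficient decrease with a bound on a subgradient in terms of the step length (Attouch et al., 2013; Bolte et al., 2014). Its constants do not depend on the iteration. The same holds for the variable metric method of Chouzenoux et al. (2014) and, on bounded sets, for the MM framework of Bolte and Pauwels (2016). The variable Bregman MM analysis of Adly et al. (2026) also follows this argument.

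The closest general theorem that we know is due to Frankel et al. (2015); see also Ochs (2019). It lets the constants vary and the metrics grow. In our notation, however, it asks that $\gamma_k$ be bounded below and $L_k/\gamma_{k+1}$ be bounded above. We need neither condition. Those papers also allow additive errors, which we do not consider. Tao (2026) gives sufficient conditions for finite length of splitting methods with a varying smoothing parameter.

Unbounded model Hessians are classical in trust-region methods (Powell, 1984; Toint, 1988), and Diouane et al. (2024) treat proximal quasi-Newton methods whose matrices grow like $k^a$. These results say that a stationarity measure becomes small at some iterations, and how soon. They do not give convergence of the sequence.

We borrow two devices. Bounding the gradient of the surrogate error by its value is an idea used by Mairal (2013). The two-case estimate of objective values adapts Attouch and Bolte (2009) and Frankel et al. (2015). We pass from values to lengths by a weighted inequality of Hardy type, which never compares $L_k$ with $\gamma_k$ at a single iteration.

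Section 2 collects background, and Sections 3 and 4 describe the problem and the algorithm. Section 5 states the main results. Section 6 treats the concave-convex procedure, Section 7 gives examples, and Section 8 concludes. The proofs are in the appendix.

## 2 Preliminaries

Throughout, $F:\mathbb R^p\to(-\infty,\infty]$ has a nonempty closed domain and is continuous on it. We write $\partial F$ for the limiting subdifferential and put $|\partial F|(w)=\operatorname{dist}(0,\partial F(w))$. A point $w$ is critical if $0\in\partial F(w)$. For such $F$ the graph of $\partial F$ is closed (Rockafellar and Wets, 1998).

### 2.1 Kurdyka–Łojasiewicz properties

**Definition 1.** $F$ has the *KL property* at $\bar w$ if there are $\eta\in(0,\infty)$ and a continuous concave $\phi:[0,\eta)\to\mathbb R_+$, with $\phi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
$$\phi'(F(w)-F(\bar w))\,|\partial F|(w)\ge1\tag{1}$$
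for all $w$ near $\bar w$ with $0<F(w)-F(\bar w)<\eta$. It has *exponent* $\theta\in[0,1)$ at $\bar w$ if one can take $\phi(u)=cu^{1-\theta}$.

When no point is named, the property is meant at every point of the domain. If $\theta$ is an exponent, so is every number in $(\theta,1)$. At a noncritical point, $F$ has exponent $0$. A subanalytic $F$ has some exponent at each point (Bolte et al., 2007).

**Lemma 2** (Bolte et al., 2014). *If $F$ is constant on a compact set $\Omega$ and has the KL property there, then one pair $(\eta,\phi)$ satisfies (1) for all $\bar w\in\Omega$ on one neighborhood of $\Omega$.*

If $F$ has exponent $\theta$ on $\Omega$, a finite covering shows that this $\phi$ can be taken to be $cu^{1-\theta}$.

### 2.2 Subanalytic functions

Bounded subanalytic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$. Definability is preserved by first-order constructions, and a definable family of nonempty sets has a definable selection (van den Dries and Miller, 1996). The following form of Puiseux's theorem is needed only for Theorem 14.

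**Lemma 3** (Pawłucki, 1984; Lion and Rolin, 1997). *Let $h$ be a bounded function on $D\subset\mathbb R\times(0,\infty)$, definable in $\mathbb R_{\rm an}$. For all but finitely many $s_0$, some box $(s_0-\rho,s_0+\rho)\times(0,\rho)$ is either disjoint from $D$ or contained in $D$. In the second case, either $h=0$ on the box or*
$$h(s,e)=e^{j/N}u(s,e^{1/N})$$
*there, where $j\ge0$ and $N\ge1$ are integers and $u$ is analytic and nonzero near $(s_0,0)$.*

On a smaller box it follows that, uniformly in $s$ as $e\downarrow0$,
$$\partial_sh,\ \partial_s^2h=O(1),\qquad e\,\partial_eh,\ \ e\,\partial_s\partial_eh,\ \ e^2\partial_e^2h=o(1).\tag{2}$$

## 3 Problem and Assumptions

We study the problem class of Kang et al. (2015):
$$\min_{w\in\mathbb R^p}F(w)=f(w)+r(w),\qquad r(w)=\sum_{i=1}^p\zeta(|w_i|).$$

**Assumption 4.** The gradient of $f$ is $L_f$-Lipschitz. The function $\zeta:\mathbb R_+\to\mathbb R_+$ is concave and has an $L_\zeta$-Lipschitz derivative. The objective $F$ is coercive.

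The choice $\zeta=0$ is allowed. In the convergence proofs, coercivity serves only to bound the iterates.

Put $\Lambda=L_f+L_\zeta$. Since $\zeta$ is concave and nonnegative, $\zeta'\ge0$. The function $r-\zeta'(0)\|\cdot\|_1$ has an $L_\zeta$-Lipschitz gradient. Hence $r+\frac{L_\zeta}2\|\cdot\|^2$ is convex, and
$$\partial F(w)=\big\{\nabla f(w)+(\zeta'(|w_i|)s_i)_{i\le p}\ :\ s\in\partial\|\cdot\|_1(w)\big\}.\tag{3}$$

## 4 Majorization Minimization Algorithms

### 4.1 Majorization of the Loss Function

**Definition 5.** A *schedule* is a pair of sequences with $0<\gamma_k<\infty$ and $\max\{1,\gamma_k\}\le L_k\le\infty$. With $1/\infty=0$, we set
$$S_k=1+\sum_{j<k}\frac1{\gamma_j},\qquad T_k=1+\sum_{j<k}\frac1{L_j}.$$

Thus $S_k\ge T_k\ge1$ and $T_{k+1}\le T_k+1\le2T_k$. When all $L_j$ are finite, $S_k/T_k$ is a weighted average of $1$ and the condition numbers $L_j/\gamma_j$.

Let $Q_k$ be the surrogate of $f$ at the iterate $w^k$, and let $E_k=Q_k-f$ be its error.

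**Assumption 6.** Each $E_k$ is differentiable, with $E_k(w^k)=0$ and $\nabla E_k(w^k)=0$. For some constant $C_0\ge1$ and all $k$, the function $E_k$ is $(\gamma_k/C_0)$-strongly convex and $\nabla E_k$ is $C_0L_k$-Lipschitz. The last requirement is void if $L_k=\infty$.

The setting of Kang et al. is the schedule $\gamma_k=L_k=1$. The main example for other schedules is the quadratic surrogate
$$Q_k(w)=f(w^k)+\langle\nabla f(w^k),w-w^k\rangle+\tfrac12\langle w-w^k,M_k(w-w^k)\rangle\tag{4}$$
with $M_k\succeq(L_f+\gamma_k)I$ and $\|M_k\|=O(L_k)$.

### 4.2 Majorization of the Penalty Function

The penalty is either kept or replaced by its local linear approximation (Zou and Li, 2008),
$$P_k(w)=\sum_i\big[\zeta(|w_i^k|)+\zeta'(|w_i^k|)(|w_i|-|w_i^k|)\big]\ \ge\ r(w).$$

### 4.3 A Generic MM Algorithm

The two resulting updates are
$$w^{k+1}\in\operatorname{argmin}\,(Q_k+r),\tag{5}$$
$$w^{k+1}\in\operatorname{argmin}\,(Q_k+P_k).\tag{6}$$
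A *run* of a schedule is a sequence generated by (5) or (6) with surrogates satisfying Assumption 6. The surrogates may depend on the history in any way. A run has *growth* $a\ge0$ if it is a run of the schedule $\gamma_k=1$, $L_k=(k+1)^a$.

## 5 Convergence Analysis

Write $d_k=w^k-w^{k+1}$ and $\delta_k=F(w^k)-F(w^{k+1})$. The first lemma compares both the step and the subgradient with the decrease $\delta_k$.

**Lemma 7.** *Under Assumption 4, every run is bounded and satisfies*
$$\delta_k\ge b\,\gamma_k\|d_k\|^2,\qquad \delta_k\ge\frac b{L_k}\,|\partial F|(w^{k+1})^2\tag{7}$$
*with $b=1/(2C_0+2L_\zeta)$. The second inequality is void if $L_k=\infty$.*

For any $F$ as in Section 2, a *descent sequence* is a bounded sequence in $\operatorname{dom}F$ that satisfies (7) for some $b\in(0,1]$. Its values decrease to a finite limit $F_\infty$, and $F=F_\infty$ on its compact cluster set $\Omega$. Put $e_k=F(w^k)-F_\infty$.

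**Lemma 8 (Main Lemma).** *Every descent sequence satisfies*
$$\sqrt b\sum_{j\ge k}\|d_j\|\le\sqrt{S_ke_k}+2\sum_{j\ge k}\sqrt{e_j}\,\big(\sqrt{S_{j+1}}-\sqrt{S_j}\big).\tag{8}$$

This estimate involves only $S_k$, and the next involves only $T_k$. Suppose $F$ has the KL property on $\Omega$, and take $(\eta,\phi)$ from Lemma 2. Define
$$\psi(u)=\int_u^\eta\Big(\phi'(s)^2+\frac1s\Big)ds .$$
This is a decreasing bijection from $(0,\eta]$ onto $[0,\infty)$. Let $\varepsilon$ be its inverse.

**Lemma 9.** *If $T_k\to\infty$, then $e_k\le2\varepsilon(bT_k/4)$ for all large $k$. If the sequence also converges, its limit is critical.*

For exponent $\theta$, integration gives
$$\varepsilon(t)=O\big(t^{-1/(2\theta-1)}\big)\ \text{ if }\theta>\tfrac12,\qquad \varepsilon(t)=O(\exp(-ct))\ \text{ for some }c>0\ \text{ if }\theta=\tfrac12.\tag{9}$$

**Theorem 10 (Global Convergence).** *Let $(w^k)$ be a run under Assumption 4, or any descent sequence, and let $F$ have the KL property on its cluster set. Suppose that $T_k\to\infty$ and*
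$$\sum_k\sqrt{\varepsilon(bT_k/4)}\,\big(\sqrt{S_{k+1}}-\sqrt{S_k}\big)<\infty.\tag{10}$$
*Then $\sum_k\|w^{k+1}-w^k\|<\infty$, and $w^k$ converges to a critical point $w^*$ of $F$. If $S_k=O(T_k)$, then (10) holds for every $\phi$.*

The hypothesis $T_k\to\infty$ is necessary. For $F(w)=w^2/2$ and $E_k(w)=L_k(w-w^k)^2/2$, we get $w^{k+1}=w^k/(1+1/L_k)$. If $w^0\neq0$ and $T_k$ is bounded, the limit is not critical.

**Corollary 11 (Convergence Rate).** *Consider a descent sequence for $\gamma_k=(k+1)^{-\alpha}$ and $L_k=(k+1)^a$, where $\alpha\ge0$ and $0\le a<1$. Let $F$ have exponent $\theta$.*

1. *If $\theta=\frac12$, then $\|w^k-w^*\|=O(\exp(-ck^{1-a}))$ for some $c>0$.*
2. *If $\theta>\frac12$ and $\rho=\frac{1-a}{4\theta-2}-\frac{1+\alpha}2>0$, then $\|w^k-w^*\|=O(k^{-\rho})$.*

For $a=\alpha=0$ these are the classical rates. The next theorem shows that Theorem 10 covers every schedule for which a guarantee is possible on the standard classes.

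**Theorem 12 (Exact Conditions).** *Fix a schedule with $T_k\to\infty$ and a row of the table. For the objectives of that class satisfying Assumption 4, the following are equivalent.*

- *(a) Every run on every such objective has finite length and converges to a critical point.*
- *(b) Every run on every such objective converges.*
- *(c) The schedule satisfies the condition in that row.*

| | Class of objectives | Condition |
|---|---|---|
| (i) | KL | $S_k=O(T_k)$ |
| (ii) | subanalytic | $\log S_k/\log T_k\to1$ |
| (iii) | exponent $\theta\in(\frac12,1)$ | $\sum_k T_k^{-1/(4\theta-2)}\big(\sqrt{S_{k+1}}-\sqrt{S_k}\big)<\infty$ |
| (iv) | exponent $\frac12$ | $\log S_k=o(T_k)$ |

*Condition (c) gives the conclusion of (a) for all descent sequences as well. If (c) fails, then (b) already fails for $p=2$, $r=0$ and a convex $f$.*

For growth $a$, rows (iii) and (iv) give finite length when $a<2-2\theta$. Beyond this value, some conclusions persist.

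**Theorem 13 (Cluster Points).** *Let $\frac12\le\theta<1$ and $0\le\vartheta\le\theta$, and put*
$$a^*(\theta,\vartheta)=\frac{2-2\vartheta}{1+2\theta-2\vartheta}.$$

1. *Consider a descent sequence for $\gamma_k=1$, $L_k=(k+1)^a$, and let $F$ have exponent $\theta$ on its cluster set. If $F$ has exponent $\vartheta$ at one cluster point $\bar w$ and $a<a^*(\theta,\vartheta)$, then the sequence has finite length and converges to $\bar w$, which is critical. In particular, all cluster points are critical if $a<2/(1+2\theta)$.*
2. *Let $\vartheta=0$ or $\vartheta\ge\frac12$. There are an objective on $\mathbb R^2$ satisfying Assumption 4 and a nonconvergent run of growth $a^*(\theta,\vartheta)$ that satisfy both exponent hypotheses of part 1. For $\vartheta=0$, this run has a noncritical cluster point.*

The counterexamples so far are chosen from a class. In the last theorem of this section the objective is given.

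**Theorem 14 (Individual Objectives).** *Let $F$ be subanalytic, satisfy Assumption 4, and have exponent $\theta\in[\frac12,1)$. Let $Z$ be the set of points at which $F$ has no exponent smaller than $\theta$.*

1. *Suppose some point of $Z$ has at least two nonzero coordinates, or that $Z\ne\emptyset$, $p\ge2$ and $\zeta=0$. Then all runs of growth $a$ have finite length if and only if $a<2-2\theta$.*
2. *Suppose some level set of $F$ contains infinitely many points of $Z$. Then all runs of growth $a$ converge if and only if $a<2-2\theta$.*
3. *If no level set does, and $\theta>\frac12$, then all runs of growth $2-2\theta$ converge to critical points.*

*The failures in parts 1 and 2 occur with the quadratic surrogates (4), for each of the updates (5) and (6).*

## 6 Extension to the Concave-Convex Procedure

The concave-convex procedure (Yuille and Rangarajan, 2003) linearizes the concave part of the objective. We allow the decomposition to change with the iteration. Let $\mathcal C$ be nonempty, closed and convex, with indicator function $\iota_{\mathcal C}$. Suppose that $F=\iota_{\mathcal C}+u_k-v_k$ for every $k$, where $u_k,v_k:\mathbb R^p\to\mathbb R$ are convex and $v_k$ is $C^1$. The update is
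$$w^{k+1}=\operatorname*{argmin}_{w\in\mathcal C}\ \{u_k(w)-\langle\nabla v_k(w^k),w\rangle\},\qquad w^0\in\mathcal C.$$

**Theorem 15.** *Given a schedule, suppose that $u_k$ is $\gamma_k$-strongly convex and $\nabla v_k$ is $L_k$-Lipschitz. Then every bounded sequence generated in this way is a descent sequence with $b=\frac12$. Theorem 10, Corollary 11, the sufficient conditions of Theorem 12, and Theorem 13(1) therefore apply to it.*

## 7 Examples

The thresholds are asymptotic, so we illustrate them with worked examples.

**Sparse estimation.** Logistic regression with the LOG penalty is subanalytic and coercive. Its runs converge whenever $L_k$ and $1/\gamma_k$ are at most $k^{o(1)}$. Least squares with SCAD or MCP has exponent $\frac12$ (Li and Pong, 2018). Its bounded runs converge whenever $L_k=o(k)$ and $1/\gamma_k$ grows at most polynomially.

**Interleaved steps.** Suppose that $N(k)\to\infty$ of the first $k$ steps are uniformly conditioned MM steps. Let the other steps be arbitrary, subject to $\delta_j\ge b\|d_j\|^2$. This is a schedule with $\gamma_j=1$ and $L_j\in\{1,\infty\}$. The exact requirement for guaranteed convergence is:

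- $\liminf N(k)/k>0$ for KL objectives;
- $N(k)=k^{1-o(1)}$ for subanalytic objectives;
- $N(k)/\log k\to\infty$ for exponent $\frac12$.

**A cubic.** Let $r=0$, and let $f(x,y)=x(x^2+y^2)$ on the unit disc. The origin is the only critical point there, and its least exponent is $\frac23$. Consider runs of growth $a$ whose cluster set lies in the open disc. Theorems 10 and 13 and the constructions in A.8 and A.9 give three regimes.

- For $a<\frac23$, every run has finite length.
- For $\frac23\le a<\frac67$, every run converges, but some have infinite length.
- For $a\ge\frac67$, some runs have noncritical cluster points.

## 8 Conclusions

Convergence of MM on KL objectives depends on the conditioning of the surrogates through the two sums $S_k$ and $T_k$. We found the exact relation between them that each standard class of objectives requires. For polynomial growth of the upper curvature, the KL exponent also gives exact thresholds for individual subanalytic objectives. In the situation of Theorem 14(3), we have not determined the exact convergence threshold of each individual objective.

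## Appendix A. Proofs

Constants $c,C>0$ do not depend on $k$ and may change from line to line.

### A.1 Proof of Lemma 7

Let $R_k=0$ for (5) and $R_k=P_k-r$ for (6). Put $E=E_k(w^{k+1})$ and $R=R_k(w^{k+1})\ge0$. Comparing the minimized function at $w^{k+1}$ and at $w^k$ gives $\delta_k\ge E+R$. Strong convexity gives $E\ge\gamma_k\|d_k\|^2/(2C_0)$. This proves the first inequality, and coercivity then gives boundedness.

Let $L_k<\infty$. The function $E_k$ is nonnegative and has a $C_0L_k$-Lipschitz gradient. Applying the descent lemma to a gradient step on $E_k$ yields
$$\|\nabla E_k(w^{k+1})\|^2\le2C_0L_kE.$$
For (5), optimality gives $-\nabla E_k(w^{k+1})\in\partial F(w^{k+1})$, and we are done.

For (6), there is $s\in\partial\|\cdot\|_1(w^{k+1})$ with $\nabla Q_k(w^{k+1})+(\zeta'(|w_i^k|)s_i)_i=0$. Put $\xi_i=\zeta'(|w_i^{k+1}|)-\zeta'(|w_i^k|)$. By (3),
$$-\nabla E_k(w^{k+1})+(\xi_is_i)_i\in\partial F(w^{k+1}).$$
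If $L_\zeta=0$, then $\xi=0$. Otherwise, the $i$th summand of $R$ is the integral of $|\zeta'(u)-\zeta'(|w_i^k|)|$ between $|w_i^k|$ and $|w_i^{k+1}|$. The integrand is $L_\zeta$-Lipschitz, with endpoint values $0$ and $|\xi_i|$. The integral is therefore at least $\xi_i^2/(2L_\zeta)$. In both cases $\|\xi\|^2\le2L_\zeta R$. By Cauchy–Schwarz and $L_k\ge1$,
$$|\partial F|(w^{k+1})^2\le\big(\sqrt{2C_0L_kE}+\sqrt{2L_\zeta R}\big)^2\le2(C_0+L_\zeta)L_k\,\delta_k.\qquad\blacksquare$$

### A.2 Proof of Lemma 8

Put
$$A_j=\sqrt{S_{j+1}}\,(\sqrt{e_j}-\sqrt{e_{j+1}}),\qquad B_j=\sqrt{e_j}\,(\sqrt{S_{j+1}}-\sqrt{S_j}).$$
For $x\ge y\ge0$ we have $x-y\le2\sqrt x(\sqrt x-\sqrt y)$. Using this twice,
$$b\|d_j\|^2\le\delta_j/\gamma_j=(e_j-e_{j+1})(S_{j+1}-S_j)\le4A_jB_j\le(A_j+B_j)^2.$$
Moreover $A_j=\sqrt{S_je_j}-\sqrt{S_{j+1}e_{j+1}}+B_j$. Take square roots and sum over $j\ge k$. $\blacksquare$

### A.3 Proof of Lemma 9

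The estimate is trivial if some $e_k$ is zero. Otherwise, since $\operatorname{dist}(w^k,\Omega)\to0$, Lemma 2 and (7) give an index $k_0$ such that $e_k<\eta$ and
$$\delta_k\,\phi'(e_{k+1})^2\ge b/L_k\qquad(k\ge k_0).$$
We claim that
$$\psi(e_{k+1}/2)-\psi(e_k/2)\ge b/(2L_k).$$
If $e_k\le2e_{k+1}$, then $\phi'\ge\phi'(e_{k+1})$ on $[e_{k+1}/2,e_k/2]$. This interval has length $\delta_k/2$, so the claim follows. If $e_k>2e_{k+1}$, the term $1/s$ alone contributes at least $\log2\ge b/(2L_k)$.

Summing gives $\psi(e_k/2)\ge b(T_k-T_{k_0})/2\ge bT_k/4$ for large $k$, which is the estimate.

By (7), the sum of $|\partial F|(w^{k+1})^2/L_k$ over indices with $L_k<\infty$ is finite. Since $\sum 1/L_k=\infty$, we get $\liminf|\partial F|(w^k)=0$. If $w^k\to w^*$, closedness of the graph gives $0\in\partial F(w^*)$. $\blacksquare$

### A.4 Proof of Theorem 10

By Lemma 9 and (10), the right side of (8) is finite. The sequence thus has finite length, and its limit is critical by Lemma 9.

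Now suppose $S_k=O(T_k)$. Since $T_{k+1}\le2T_k$, we have $bT_k/4\ge cS_{k+1}$. As $\varepsilon$ decreases, the series (10) is at most
$$\int_0^\infty\sqrt{\varepsilon(cs)}\,d\sqrt s=c^{-1/2}\int_0^\eta\sqrt{\psi(u)}\,d\sqrt u ,$$
where the equality is Fubini's theorem. Put $u_n=2^{-n}\eta$. The last integral is at most $\sum_{n\ge1}\sqrt{u_n\psi(u_n)}$. Since $\phi'$ is nonincreasing,
$$\psi(u_n)\le n+\sum_{i=1}^nu_i\phi'(u_i)^2 .$$
Consequently
$$\sum_{n\ge1}\sqrt{u_n\psi(u_n)}\le\sum_{n\ge1}\sqrt{nu_n}+\sum_{i\ge1}u_i\phi'(u_i)\sum_{n\ge i}2^{-(n-i)/2}.$$
This is finite, because concavity gives $u_i\phi'(u_i)\le2(\phi(u_i)-\phi(u_{i+1}))$. $\blacksquare$

### A.5 Proof of Corollary 11

Here $S_k\asymp k^{1+\alpha}$, $T_k\asymp k^{1-a}$ and $\sqrt{S_{k+1}}-\sqrt{S_k}\asymp k^{(\alpha-1)/2}$. Insert Lemma 9 and (9) into (8), and use $\|w^k-w^*\|\le\sum_{j\ge k}\|d_j\|$. For $\theta>\frac12$ the bound is $O(k^{-\rho}+\sum_{j\ge k}j^{-\rho-1})$. For $\theta=\frac12$ the polynomial factors are absorbed by decreasing $c$. $\blacksquare$

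### A.6 Realizing a sequence as a run

Each counterexample prescribes the iterates first and then finds the surrogates. The first lemma is the symmetric rank-one secant formula.

**Lemma 16.** *Let $d\ne0$, $\gamma>0$ and $\langle z,d\rangle\ge2\gamma\|d\|^2$. There is a symmetric matrix $M$ with $Md=z$ and*
$$\gamma I\preceq M\preceq\big(\gamma+2\|z\|^2/\langle z,d\rangle\big)I.$$

*Proof.* Put $u=z-\gamma d$. Then $\langle u,d\rangle\ge\langle z,d\rangle/2$ and $\|u\|\le\|z\|$. Take $M=\gamma I+uu^T/\langle u,d\rangle$. $\blacksquare$

**Lemma 17.** *Let Assumption 4 hold and let $a\ge0$. Suppose that points $w^k$ and vectors $z_k\in\partial F(w^{k+1})$ satisfy, for large $k$,*
$$d_k\neq0,\qquad\langle z_k,d_k\rangle\ge4(1+\Lambda)\|d_k\|^2,\qquad\|z_k\|^2\le Ck^a\langle z_k,d_k\rangle.$$
*Then, for either update, a tail of $(w^k)$ is a run of growth $a$ with surrogates (4).*

*Proof.* By (3), write $z_k=\nabla f(w^{k+1})+(\zeta'(|w_i^{k+1}|)s_i)_i$. Define
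$$z'_k=\nabla f(w^k)+(\zeta'(|w_i^{k+1}|)s_i)_i\ \text{ for (5)},\qquad z'_k=\nabla f(w^k)+(\zeta'(|w_i^{k}|)s_i)_i\ \text{ for (6)}.$$
Then $\|z'_k-z_k\|\le\Lambda\|d_k\|$. It follows that
$$\langle z'_k,d_k\rangle\ge\tfrac12\langle z_k,d_k\rangle\ge2(1+\Lambda)\|d_k\|^2,\qquad\|z'_k\|\le2\|z_k\|.$$
Lemma 16 gives $M_k\succeq(1+\Lambda)I$ with $M_kd_k=z'_k$ and $\|M_k\|=O(k^a)$.

With this matrix in (4), the subproblem is strongly convex. The identity $M_kd_k=z'_k$ is its optimality condition at $w^{k+1}$, which is therefore the unique minimizer. The error $E_k$ is $1$-strongly convex and has an $O(k^a)$-Lipschitz gradient. Renumbering the tail changes only $C_0$. $\blacksquare$

### A.7 Proof of Theorem 12

Clearly (a) implies (b). For $\theta\in(\frac12,1)$, write $\nu=1/(4\theta-2)>\frac12$.

**(c) implies (a).** Row (i) is contained in Theorem 10. Row (iii) follows from that theorem and (9).

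In row (ii), compactness gives a common exponent $\theta\in(\frac12,1)$ on the cluster set. For any $\nu'\in(\frac12,\nu)$, the condition and $T_{k+1}\le2T_k$ give $\sqrt{\varepsilon(bT_k/4)}\le CS_{k+1}^{-\nu'}$. In row (iv), the same bound holds with $\nu'=1$. In both cases the series (10) is at most $C\int_1^\infty s^{-\nu'}d\sqrt s<\infty$. Only (7) was used, so the argument covers all descent sequences.

**(b) implies (c).** We construct a nonconvergent run when (c) fails.

*Step 1: blocks.* For $n\ge0$, let
$$I_n=\{k:2^n\le T_k<2^{n+1}\},\qquad D_n=\sum_{k\in I_n}1/\gamma_k .$$
The increments of $T_k$ are at most $1$. Hence $I_n$ is finite and nonempty, and $D_n\ge\sum_{k\in I_n}1/L_k\ge2^{n-1}$. For $k\in I_n$, put
$$t_k=\frac1{L_k}+\frac{2^n}{\gamma_kD_n},\qquad U_k=\sum_{j<k}t_j .$$
Then $t_k>0$, $1/L_k\le t_k\le3/\gamma_k$, and $U_{k+1}\le2^{n+2}$.

*Step 2: the objective.* Let $X:[0,\infty)\to(0,\infty)$ be a $C^2$ function tending to $0$. Suppose that $V=-X'$ satisfies $V>0$ and $0\le-V'\le CV$. Define $H$ on $[0,X(0)]$ by $H(0)=0$ and $H'(X(t))=V(t)$, and continue it affinely. Then $H'(0)=0$, and $H''(X(t))=-V'(t)/V(t)\in[0,C]$. Set
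$$J=\{0\}\times[-1,1],\qquad f(w)=H(\operatorname{dist}(w,J)),\qquad r=0 .$$
The function $f$ is convex and coercive. Its gradient is the gradient of $H(\|\cdot\|)$ evaluated at $w-\operatorname{proj}_Jw$, so it is Lipschitz. Off $J$ we have $\|\nabla(H^{-1}\circ f)\|=1$. Thus $f$ has the KL property on $J$ with $\phi=H^{-1}$, and it has no other critical points.

*Step 3: the run.* Define $x_k>0$ by $x_0=X(0)$ and $x_{k+1}+t_kH'(x_{k+1})=x_k$. Since $V$ is nonincreasing,
$$X(U_{k+1})+t_kH'(X(U_{k+1}))\le X(U_k).$$
By induction, $x_k\ge X(U_k)$. Put $g_k=H'(x_{k+1})$ and $h_k=g_k\sqrt{t_k/\gamma_k}$. For $k\in I_n$ we have $g_k\ge V(2^{n+2})$, and so
$$\sum_kh_k\ \ge\ \sum_nV(2^{n+2})\sqrt{2^nD_n}.\tag{11}$$

Suppose the right side is infinite. Then we can choose $y_k\in[-1,1]$ with $|y_{k+1}-y_k|\le h_k$ that visits both endpoints infinitely often. The sequence $w^k=(x_k,y_k)$ does not converge.

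To see that it is a run, let $z_k=\nabla f(w^{k+1})=(g_k,0)$. Then
$$\langle z_k,d_k\rangle=t_kg_k^2,\qquad\|d_k\|^2\le t_k^2g_k^2+h_k^2\le4t_kg_k^2/\gamma_k .$$
Lemma 16 with $\gamma=\gamma_k/8$ gives $M_k\succeq(\gamma_k/8)I$ with $M_kd_k=z_k$ and $\|M_k\|\le\gamma_k/8+2/t_k\le3L_k$. The surrogate
$$Q_k(w)=f(w)+\tfrac12\langle w-w^k,M_k(w-w^k)\rangle$$
satisfies Assumption 6 with $C_0=8$, and its unique minimizer is $w^{k+1}$.

*Step 4: the choice of $X$.* It remains to make (11) infinite with $f$ in the required class. We use $S_k\le1+\sum_{i\le n}D_i$ for $k\in I_n$.

*Row (i).* If $S_k/T_k$ is unbounded, so is $D_n/2^n$. Choose $n_1<n_2<\cdots$ with $D_{n_i}\ge4^i2^{n_i}$, and let
$$X(t)=\sum_{i\ge1}2^{-i}\exp(-2^{-n_i}t).$$
Then $0\le -V'\le V$, and each term of (11) with $n=n_i$ is at least $\exp(-4)$.

*Row (iii).* Let $X(t)=(1+t)^{1/2-\nu}$. Near $0$, $H(x)$ is a multiple of $x^{1/(1-\theta)}$, so $f$ has exponent $\theta$. The right side of (11) is at least $c\sum_n2^{-n\nu}\sqrt{D_n}$. This dominates a multiple of the divergent series in row (iii), because $\sum_{k\in I_n}(\sqrt{S_{k+1}}-\sqrt{S_k})\le\sqrt{D_n}$.

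*Row (ii).* Since $S_k\ge T_k$, failure of the condition makes $S_k/T_k^{2\nu}$ unbounded for some rational $\nu>\frac12$. Then $2^{-n\nu}\sqrt{D_n}$ is unbounded. Use the function from row (iii), which is semialgebraic for rational $\nu$.

*Row (iv).* If $\log S_k\ge cT_k$ infinitely often, then $D_n\ge\exp(c2^{n-1})$ infinitely often. Take $X(t)=\exp(-ct/16)$. Then $H$ is quadratic near $0$, so $f$ has exponent $\frac12$. Infinitely many terms of (11) are at least $c/16$. $\blacksquare$

### A.8 Proof of Theorem 13

**Part 1.** Here $a<1$, so $T_k\to\infty$. If some $e_k$ is zero, the sequence is eventually constant and Lemma 9 applies. Assume all $e_k>0$.

Lemma 9 and (9) give $e_k=O(k^{-\beta})$. Here $\beta=(1-a)/(2\theta-1)$ if $\theta>\frac12$, and $\beta$ is as large as we wish if $\theta=\frac12$. Since $a<a^*(\theta,\vartheta)$, in both cases we have
$$\beta(1-\vartheta)>a/2.\tag{12}$$

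Let $\mathcal B$ be a ball of radius $\rho$ about $\bar w$ on which the KL inequality with exponent $\vartheta$ holds. For large $k$ with $w^{k+1}\in\mathcal B$, (7) gives $\sqrt{\delta_k}\ge ck^{-a/2}e_{k+1}^\vartheta$. If also $e_k\le2e_{k+1}$, then
$$\sqrt{\delta_k}\le Ck^{a/2}\delta_ke_k^{-\vartheta}\le Ck^{a/2}\big(e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\big).$$
If instead $e_k>2e_{k+1}$, then $\sqrt{\delta_k}\le4(\sqrt{e_k}-\sqrt{e_{k+1}})$. Both bounds are summable, the first by summation by parts and (12). Therefore
$$\sum_{k:\ w^{k+1}\in\mathcal B}\|d_k\|<\infty.$$
Also $d_k\to0$, by (7). Choose $k_0$ so that $\|d_k\|<\rho/2$ for $k\ge k_0$, and so that $\|w^{k_0}-\bar w\|$ plus the tail of this sum is less than $\rho/2$. By induction, all later iterates lie within $\rho/2$ of $\bar w$. The length is thus finite and the limit is $\bar w$, which is critical by Lemma 9.

A noncritical cluster point has exponent $0$. For $a<a^*(\theta,0)=2/(1+2\theta)$, it would be critical by what we just proved, so none exists.

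**Part 2.** Let $m=1/(1-\theta)\ge2$ and $q=1/(1-\vartheta)\in\{1\}\cup[2,m]$. Take $r=0$ and, on the unit disc,
$$f(x,y)=\operatorname{sgn}(x)\,|x|^q(x^2+y^2)^{(m-q)/2}.$$
The gradient of this expression is locally Lipschitz off the origin and homogeneous of degree $m-1\ge1$. It is therefore Lipschitz on bounded sets. To meet Assumption 4, multiply by a smooth cutoff equal to $1$ on the disc and add $(\|w\|-1)_+^2$.

For $x>0$ in the disc, direct calculation gives
$$x^m\le f\le x^q,\qquad f/x\le\partial_xf\le mf/x,\qquad|\partial_yf|\le mf/x.$$
Hence
$$f^\theta\le\|\nabla f\|\le2mf^\vartheta,\qquad\text{and }\ \|\nabla f\|=mf^\theta\ \text{ when }y=0.\tag{13}$$
So $f$ has exponent $\theta$ at each $(0,y)$ with $|y|<1$. If $y\ne0$, then $x\le Cf^{1/q}$ at nearby points with $x>0$, so $f$ has exponent $\vartheta$ there. Such a point is noncritical if $q=1$.

For small $e>0$ and $0\le y\le\frac12$, let $x(e,y)\in(0,e^{1/m}]$ be the solution of $f(x,y)=e$. Implicit differentiation gives
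$$|\partial_yx|\le m,\qquad|\partial_ex|\le e^{1/m-1}.\tag{14}$$

Put $\beta=1/(1+2\theta-2\vartheta)\le1$. Then $a^*=(2-2\vartheta)\beta$ and $1-a^*=(2\theta-1)\beta$. Fix a small $\bar y>0$. For each large power of two $N$, let $K=2\lfloor N^\beta/2\rfloor\le N$. Among the steps $N\le k<2N$, call the first $K$ *moving* and the others *waiting*. Let $\chi_k$ be $1$ on moving steps and $0$ on waiting steps. Define
$$e_N=N^{-\beta},\qquad e_k-e_{k+1}=\delta_k=(1-2^{-\beta})N^{-\beta}\Big(\frac1{2N}+\frac{\chi_k}{2K}\Big).$$
This is consistent with $e_{2N}=(2N)^{-\beta}$. During the moving steps, let $y_k$ go from $0$ to $\bar y$ and back in increments of $2\bar y/K$. During the waiting steps, keep $y_k=0$. Set $w^k=(x(e_k,y_k),y_k)$ and $z_k=\nabla f(w^{k+1})$.

We have $e_k\asymp N^{-\beta}$. Moreover $\delta_k\asymp N^{-2\beta}$ on moving steps and $\delta_k\asymp N^{-1-\beta}$ on waiting steps. In particular $\delta_k\le Ce_k^2$, and (14) gives
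$$\|d_k\|^2\le(C\bar y^2+o(1))\,\delta_k,$$
with $C$ independent of $\bar y$. For small $\bar y$ and large $k$, it follows that
$$\langle z_k,d_k\rangle\ge\delta_k-\tfrac{L_f}2\|d_k\|^2\ge\tfrac12\delta_k\ge4(1+\Lambda)\|d_k\|^2.$$
By (13), a moving step has $\|z_k\|^2\le CN^{-2\beta\vartheta}=CN^{a^*-2\beta}$. A waiting step has $\|z_k\|^2\le CN^{-2\beta\theta}=CN^{a^*-1-\beta}$. In both cases $\|z_k\|^2\le Ck^{a^*}\delta_k$.

By Lemma 17, a tail is a run of growth $a^*$. Its cluster set is $\{0\}\times[0,\bar y]$. $\blacksquare$

### A.9 Proof of Theorem 14

Sufficiency in parts 1 and 2 follows from Corollary 11. A run of a given growth also has every larger growth. For necessity it is therefore enough to construct runs of growth $2-2\theta$.

On a closed ball, $F$ is definable in $\mathbb R_{\rm an}$. The graph of $\partial F$ over that ball is definable and compact.

**Part 1.** Let $\bar w\in Z$ have nonzero first and second coordinates, and normalize $F(\bar w)=0$. Take a small closed ball $\mathcal B$ about $\bar w$ on which these coordinates do not vanish. If $\zeta=0$, any $\bar w\in Z$ and any ball will do.

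The function $F$ takes all small positive values on $\mathcal B$, since otherwise (1) would hold vacuously at $\bar w$ with exponent $0$. Select definably a pair $(w(e),z(e))$ that minimizes $\|z\|$ subject to
$$w\in\mathcal B,\qquad F(w)=e,\qquad z\in\partial F(w).$$
Apply Lemma 3 to its coordinates, regarded as independent of $s$. For small $e$, either $z(e)=0$ or $\|z(e)\|\asymp e^\kappa$ for some $\kappa\ge0$. If $\kappa<\theta$, minimality would make $\kappa$ an exponent at $\bar w$, contrary to $\bar w\in Z$. Hence $\|z(e)\|=O(e^\theta)$.

For small $e$, each coordinate of $w(e)$ is identically zero or never zero. Differentiating $F(w(e))=e$ and using (3) gives $\langle z(e),w'(e)\rangle=1$. Put $\hat w_k=w(1/k)$ and $\hat z_k=z(1/k)$. By (2) and Taylor's formula,
$$\|\hat w_k-\hat w_{k+1}\|+\|\hat z_k-\hat z_{k+1}\|=o(1/k),\qquad\langle\hat z_{k+1},\hat w_k-\hat w_{k+1}\rangle=(1+o(1))k^{-2}.$$

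Choose a unit vector $u_k\perp\hat z_k$ supported on the first two coordinates. For a small $\sigma>0$, define
$$w^k=\hat w_k+\frac\sigma k\,u_k\ \ (k\text{ odd}),\qquad w^k=\hat w_k\ \ (k\text{ even}).$$
Then $\|d_k\|=(\sigma+o(1))/k$, so the length is infinite.

For large $k$, either $\zeta=0$ or $w^k$ and $\hat w_k$ have the same sign pattern. By (3), there is $z_k\in\partial F(w^{k+1})$ with $\|z_k-\hat z_{k+1}\|\le\Lambda\sigma/k$. Since $\langle\hat z_{k+1},u_{k+1}\rangle=0$ and $\langle\hat z_{k+1},u_k\rangle=o(1/k)$, we obtain
$$\langle z_k,d_k\rangle\ge(1-\Lambda\sigma^2-o(1))k^{-2},\qquad\|z_k\|^2=O(k^{-2\theta}).$$
For small $\sigma$, Lemma 17 applies with $a=2-2\theta$.

**Part 2.** Normalize the level to be $0$. Some coordinate, say the first, takes infinitely many values on $Z\cap\{F=0\}$. Let $D$ be the set of $(s,e)$ with $0<e<1$ for which the constraints
$$w_1=s,\qquad F(w)=e,\qquad z\in\partial F(w)$$
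are feasible. By coercivity, the feasible sets are compact and uniformly bounded. Select definably a pair $(w(s,e),z(s,e))$ that minimizes $\|z\|$.

Choose $\bar w\in Z\cap\{F=0\}$ so that $s_0=\bar w_1$ is not exceptional in Lemma 3 for any coordinate of this pair. The resulting box is contained in $D$, since otherwise (1) would be vacuous at $\bar w$. On a smaller box, either $z=0$ or $\|z(s,e)\|\asymp e^\kappa$ uniformly. As in part 1, $\kappa<\theta$ is impossible. Thus $\|z(s,e)\|=O(e^\theta)$ uniformly.

The sign pattern of $w(s,e)$ is constant on the box. Differentiating $F(w(s,e))=e$ gives
$$\langle z,\partial_sw\rangle=0,\qquad\langle z,\partial_ew\rangle=1.$$

Fix a compact interval of positive length about $s_0$ inside the range of the box. Let $s_k$ stay in this interval and visit both endpoints infinitely often, with $|s_{k+1}-s_k|\le\sigma/k$. Put
$$w^k=w(s_k,1/k),\qquad z_k=z\big(s_{k+1},1/(k+1)\big)\in\partial F(w^{k+1}).$$
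By (2), $\|d_k\|\le(C\sigma+o(1))/k$ with $C$ independent of $\sigma$. Expand $w$ to first order at $(s_{k+1},1/(k+1))$. Again by (2), the remainder at $(s_k,1/k)$ is $O(k^{-2})$. Since $z_k\to0$,
$$\langle z_k,d_k\rangle=\frac1k-\frac1{k+1}+o(k^{-2}),\qquad\|z_k\|^2=O(k^{-2\theta}).$$
For small $\sigma$, Lemma 17 makes a tail a run of growth $2-2\theta$. Its first coordinate $s_k$ does not converge.

**Part 3.** Suppose a cluster point lies outside $Z$. It has an exponent $\vartheta<\theta$, and
$$a^*(\theta,\vartheta)=1-\frac{2\theta-1}{1+2\theta-2\vartheta}>2-2\theta.$$
Theorem 13(1) then gives convergence.

Otherwise the cluster set lies in $Z$ and in one level set, so it is finite. It is also connected, because the run is bounded and $d_k\to0$. It is therefore a single point. In both cases the limit is critical by Lemma 9. $\blacksquare$

### A.10 Proof of Theorem 15

Let $G_k(w)=v_k(w)-v_k(w^k)-\langle\nabla v_k(w^k),w-w^k\rangle\ge0$. The function $F+G_k$ is $\gamma_k$-strongly convex and is minimized at $w^{k+1}$. Hence
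$$\delta_k\ge\tfrac{\gamma_k}2\|d_k\|^2+G_k(w^{k+1}),\qquad-\nabla G_k(w^{k+1})\in\partial F(w^{k+1}).$$
If $L_k<\infty$, then $\|\nabla G_k\|^2\le2L_kG_k$, as in A.1. This gives (7) with $b=\frac12$. $\blacksquare$
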